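# Hidden Markov Patrols Are Near-Optimal Against One Noiseless Lookout, but Not Against Two

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who studies a patrol rarely sees all of it, but may keep watching indefinitely. We consider undiscounted zero-sum patrolling games on finite graphs, with attacks of bounded duration, where the attacker sees a fixed function of the defender's location and remembers every observation. We prove that, for every graph and every such function, finite hidden Markov strategies come arbitrarily close to the game value. No mixing or connectivity assumption is needed. It follows that a certified $\varepsilon$-optimal strategy can be found by solving finitely many linear programs, although we give no explicit bound on the running time. Such guarantees were known for attackers who see the exact location. Both conclusions fail if the attacker may secretly choose between two lookouts. The value can then be $1/2$ while every finite-state strategy yields $0$, and no algorithm distinguishes value $0$ from value $1/2$.

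## 1 INTRODUCTION

The forces that guard a port or an offshore wind farm are only partly visible to an adversary. A camera covers one basin, a hydrophone registers a passing boat without locating it, and an underwater drone is not seen at all. An adversary preparing a single attack can compensate with patience, recording for months and striking after a rare sequence of events that gives the patrol away. Can a finite controller exploit the attacker's blind spots and still be safe after every such sequence?

Work on adversarial patrolling answers this question when there are no blind spots. Brázdil et al. [2015] compute $\varepsilon$-optimal finite-memory strategies against an attacker who sees every move, and Klaška et al. [2021] extend the near-optimality of finite memory to a richer model. Attackers with restricted vision appear in Basilico et al. [2009] and in the uniformed patroller game of Alpern and Katsikas [2019], but there the patrol is assumed to be Markovian.

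Partially observable stochastic games describe restricted vision in general. Discounted one-sided games can be solved approximately [Horák et al., 2023]. Without discounting, approximation is undecidable already for one player [Madani et al., 2003], even though finite memory is then near-optimal [Chatterjee et al., 2022]. Recent positive results restrict the evolution of beliefs, through a Doeblin condition [Chatterjee et al., 2026] or posterior determinism [Fijalkow et al., 2026]. These results also concern expected payoffs, to which rare histories contribute little. A patient attacker waits for exactly those histories.

Nagórko et al. [2024] connect the two areas. Motivated by information asymmetry, they model a patrol as a measure on infinite paths, evaluate it at the worst history, and optimize hidden Markov models with a linear programming algorithm, SHIELD. Their method needs the attacker to react to finitely many observations, such as the last $h$ positions. Their experiments show that a strategy optimized for length $h$ can be defeated with length $h+1$.

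We show that hidden Markov models remain sufficient when the attacker has unlimited memory and an arbitrary noiseless partial view. Throughout, the graph is finite, the defender controls each move exactly, and attacks have bounded duration. The contributions are the following.

1. For any strategy and any single view, we construct a finite hidden Markov model that keeps the attacker's posterior, after every history, within $\varepsilon$ of the convex hull of the original posteriors. Such models are therefore $\varepsilon$-optimal (Theorems 3.1 and 3.2). Finite-state strategies also suffice when the starting location is prescribed (Theorem 3.3).

2. We show that the bounds given by SHIELD converge to the value, and complement them with a convergent hierarchy of lower bounds. This gives an approximation algorithm that always terminates (Theorems 5.1 and 6.1).

3. We prove that with two alternative views, finite-state strategies can lose the entire value and approximation is undecidable (Theorem 7.1).

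The arguments for full observation do not carry over. There, rounding a transition probability affects an attack only through the next few moves. Under a partial view, the rounding error enters the attacker's posterior and can accumulate forever. Our running example exhibits this effect.

**Example 1.1.** A boat is stationed in the north or the south basin of a port. The routes are

$$n_*\to n_1\to n_2,\qquad n_2\to n_1,n_*,\qquad s_*,s_0\to s_0,s_1,\qquad s_1\to s_2\to s_*.$$

The attacker hears a ping when the boat is at $n_*$ or $s_*$, and silence otherwise. Dock I is covered from the whole north basin, dock II from $s_*,s_0$, and dock III from $s_*,s_1,s_2$. An attack takes one turn. We will see that a hidden Markov strategy attains the value $1/3$, and that an arbitrarily small change to one of its probabilities lowers its guarantee to $0$. Every Markov chain of finite order also has guarantee $0$.

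## 2 THE MODEL

### 2.1 A GAME WITH A LOOKOUT

We extend the model of Nagórko et al. [2024]. Let $(L,R)$ be a finite directed graph of **locations** and **routes**, without dead ends. A location may encode the positions of several units. Let $L^k$ be the set of paths with $k$ vertices and $\mathcal L$ the set of infinite paths $x=x_0x_1\cdots$. A **strategy** is a probability measure $\mu$ on $\mathcal L$. There is a finite set $T$ of **attack plans**, each resolved within $\tau$ turns. The defender's payoff against plan $j$ is $G_j\colon L^\tau\to[0,1]$.

A **view**, or lookout, is a map $o\colon L\to\Sigma$ to a finite set of **signals**. A path $p$ lies **over** a word $w$ if applying $o$ to its vertices gives $w$. We write $C_p$ for the set of infinite paths beginning with $p$, and $C_w$ for the set of those whose signals begin with $w$. A **history** of $\mu$ is a nonempty word $w$ with $\mu(C_w)>0$.

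The attacker knows $\mu$ and may attack after any history. Writing $t=|w|-1$, we define

$$V(\mu)=\inf_{w}\ \min_{j\in T}\ \mathrm E\big(G_j(x_t\cdots x_{t+\tau-1})\mid C_w\big),\qquad V^*=\sup_\mu V(\mu).$$

When $o$ is the identity, $V(\mu)$ is the game value of Nagórko et al.

### 2.2 BELIEFS

We may assume $\tau=1$. To see this, replace $L$ by $L^\tau$, join consecutive windows of a path by routes, and give each window the signal of its first vertex. Infinite paths correspond bijectively, with the same signals and payoffs. From now on, $G_j\in[0,1]^L$.

A **belief** is a probability vector on $L$ supported on locations with a common signal. Distances between vectors are in the $\ell_1$ norm, and inequalities are coordinatewise. The function

$$\operatorname{val}(b)=\min_{j\in T}\sum_{l\in L}b(l)G_j(l)$$

is concave and $1$-Lipschitz.

Let $b(\mu)$ be the law of $x_0$ under $\mu$. For a history $w$ of length $t+1$, the **continuation** $\mu[w]$ is the law of $x_tx_{t+1}\cdots$ given $C_w$. The beliefs $b(\mu[w])$ are the **posteriors** of $\mu$. Thus

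$$V(\mu)=\inf_w\operatorname{val}\big(b(\mu[w])\big).\tag{1}$$

## 3 A STRATEGY SPACE

### 3.1 CERTIFICATES

A **finite-state strategy** is the image of a finite Markov chain under a map from its states to $L$. We call it a **hidden Markov strategy** if the chain starts from a stationary distribution. Such strategies on $L^\tau$ project to strategies of the same kind on $L$.

For nonnegative vectors $y,y'$ on $L$, write $y\to y'$ if there is a **flow** $F\colon R\to[0,\infty)$ with

$$\sum_{l'}F(l,l')=y(l),\qquad\sum_lF(l,l')=y'(l').$$

**Definition 3.1.** A **certificate** is a finite nonempty set $B$ of beliefs such that every $b\in B$ satisfies $b\to y$ for some $y\in\operatorname{conv}B$. It is **rational** if all its beliefs are.

**Lemma 3.1.**[^1] *A certificate $B$ yields a hidden Markov strategy $\mu$ with at most $|B||L|$ states whose posteriors all lie in $\operatorname{conv}B$. In particular, $V(\mu)\ge\min_{b\in B}\operatorname{val}(b)$. If $B$ is rational, such a strategy with rational probabilities can be computed from $B$. Moreover, each $b\in B$ is the initial law of a finite-state strategy with the same guarantee.*

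[^1]: All proofs appear in Appendix A.

**Example 3.1.** In the port, let

$$b_*=\tfrac13n_*+\tfrac23s_*,\qquad b_1=\tfrac13(n_1+s_0+s_1),\qquad b_2=\tfrac13(n_2+s_0+s_2).$$

Then $b_*\to b_1\to b_2\to\frac12b_*+\frac12b_1$, so this certificate guarantees $1/3$. That is optimal, because silence must occur and each silent location covers just one dock.

Now change only the probability of the move $n_2\to n_*$, from $1/2$ to $q\ne1/2$. A run of $2k+1$ silences after a ping multiplies the odds of north against south by $(2-2q)^k$. The attacker can become almost certain of the basin, and the guarantee drops to $0$.

### 3.2 THE APPROXIMATION THEOREM

**Definition 3.2.** A certificate $B$ **$\varepsilon$-approximates** a strategy $\mu$ if

1. every member of $B$ is within $\varepsilon$ of a posterior of $\mu$, and
2. some posterior $b$ of $\mu$ and some $\beta\in B$ satisfy $b\ge(1-\varepsilon)\beta$.

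The second condition is needed only for prescribed starting locations.

**Theorem 3.1.** *For every finite graph, every view, every strategy $\mu$ and every $\varepsilon\in(0,1)$, there is a rational certificate that $\varepsilon$-approximates $\mu$.*

Payoffs play no role in this statement, so one certificate serves all payoff functions on the graph at once. Together with Lemma 3.1 and (1), it immediately gives our main conclusion.

**Theorem 3.2.** *In every game with one view, and for every $\varepsilon>0$, some hidden Markov strategy $\mu$ with rational probabilities satisfies $V(\mu)\ge V^*-\varepsilon$.*

A patrol may be required to start at a depot. After the reduction of Section 2.2, this means starting in a set $L_0$ of locations with a common signal. Let $V^*(L_0)$ be the supremum of $V(\mu)$ over strategies that start there.

**Theorem 3.3.** *In every game with one view, finite-state strategies starting in $L_0$ come arbitrarily close to $V^*(L_0)$. For rational payoffs, $V^*(L_0)$ can be approximated algorithmically to any precision.*

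## 4 CONSTRUCTING A CERTIFICATE

Example 3.1 has a hidden quantity, the basin, that no move can change. Errors in its distribution cannot be repaired, so they must never be introduced. We identify the quantities of this kind, preserve them exactly, and show that all other errors can be repaired.

### 4.1 A MINIMAL FAMILY

Strategies form a compact metrizable space under convergence of all probabilities $\mu(C_p)$. Let $\mathcal O(\mu)$ be the closure of the set of continuations of $\mu$. For each $\nu\in\mathcal O(\mu)$, the vector $b(\nu)$ is a limit of posteriors of $\mu$, and hence a belief.

A **minimal family** is a nonempty set $\mathcal M$ of strategies with $\mathcal O(\nu)=\mathcal M$ for all $\nu\in\mathcal M$. A finite path or word is **live** if it occurs with positive probability, at some time, under some member of $\mathcal M$. A strategy $\nu$ is **$z$-recurrent**, for a word $z$, if

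$$\lim_{D\to\infty}\ \sup_w\ \nu[w]\big(z\text{ does not occur within times }0,\dots,D\big)=0.$$

**Lemma 4.1.** *Every $\mathcal O(\mu)$ contains a minimal family $\mathcal M$. Its members are $z$-recurrent for every live word $z$. Every live path occurs infinitely often in some infinite path whose finite subpaths are all live.*

We fix such a family.

### 4.2 LANES

A set of paths over a word $w$ is **joinable** if, for any two members $p,p'$, some path over $w$ starts where $p$ starts and ends where $p'$ ends. The connecting path need not be live.

Let $c(w)$ be the least number of joinable sets that partition the live paths over $w$. Choose $z$ minimizing $c(z)$ among live words of length at least $2$, put $c=c(z)$, and fix an optimal partition. Its parts are the **lanes**. A live path over a word $zsz$, where $s$ may be empty, has an **entry lane** and an **exit lane**. These contain its first and its last $|z|$ vertices, respectively.

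**Lemma 4.2.** *For every live word $u=zsz$, the entry lane of a live path over $u$ determines its exit lane.*

Lanes adapt the minimal transition blocks of Allahbakhshi and Quas [2013]. Lemma 4.2 is an analogue of the separation of transition classes proved by Allahbakhshi et al. [2015]. We prove it directly, since live paths need not form an irreducible shift of finite type.

### 4.3 A CONVOY

A strategy $\nu$ is **$z$-coherent** if, for every history $w$ ending in $z$, the length-$|z|$ suffixes of the paths $p$ over $w$ with $\nu(C_p)>0$ form a joinable set. Such a patrol can be redirected whenever it emits $z$, without changing any signal.

**Lemma 4.3.** *Some $\bar\nu\in\mathcal M$ is a mixture $\sum_{i=1}^r\alpha_i\nu^i$, with all $\alpha_i>0$, of $z$-coherent strategies that induce the same law on infinite signal sequences.*

The defender can simulate a **convoy** of $r$ imaginary patrols that emit identical signals, and follow the $i$-th one with probability $\alpha_i$. The locations of the convoy are the $r$-tuples with a common signal. However the convoy moves, its signals reveal nothing about $i$. We will therefore round the strategy of the convoy. The coupling we use is the relatively independent joining, as in Petersen et al. [2003].

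**Example 4.1.** For the optimal strategy in the port, take $z$ to be a ping followed by silence. The two lanes correspond to the two basins, with weights $1/3$ and $2/3$. The convoy has one boat in each basin, and the boats always ping together. It cannot express the harmful perturbation of Example 3.1.

### 4.4 ROUNDING

**Lemma 4.4.** *Let $\nu$ be a $z$-coherent and $z$-recurrent strategy on any finite graph with a view, where $|z|\ge2$. For every $\varepsilon\in(0,1)$, some rational certificate $\varepsilon$-approximates $\nu$.*

Whenever $z$ occurs, we redirect a small part of the probability mass so that the posterior lands exactly in a fixed finite set. On histories that avoid $z$ for too long, we reach that set by deleting a small part of the mass instead. These histories are so unlikely that the deleted mass can be reassigned to the others.

## 5 AN UPPER BOUND THEOREM

For $h\ge2$ and a threshold $\xi$, consider the following constraints on a probability vector $\sigma$ on $L^h$:

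$$
\begin{aligned}
\sum_{l:\,lp\in L^h}\sigma_{lp}&=\sum_{l:\,pl\in L^h}\sigma_{pl}&&\text{for }p\in L^{h-1},\\
\sum_{p\text{ over }w}\sigma_p\big(G_j(p_{h-1})-\xi\big)&\ge0&&\text{for }w\in\Sigma^h,\ j\in T.
\end{aligned}\tag{2}
$$

This is the linear program of SHIELD on a space of paths, for an attacker who remembers $h$ signals. Let $U_h$ be the largest $\xi$ for which it is feasible.

**Theorem 5.1.** *The sequence $U_h$ is nonincreasing and converges to $V^*$.*

This follows from compactness. By itself it provides neither a stopping rule nor a strategy that is safe against longer observation. Theorem 3.1 supplies both.

## 6 THE ALGORITHM

**Algorithm 1.** Computing a certified $\varepsilon$-optimal strategy.

For $h=2,3,\dots$ and each multiple $\xi$ of $\varepsilon/2$ in $[0,1]$:

1. Let $B$ consist of the beliefs $b$ with entries in $\frac1h\mathbb Z$ and $\operatorname{val}(b)\ge\xi$.
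2. While some $b\in B$ has no flow to a point of $\operatorname{conv}B$, delete $b$. Each test is a linear program.
3. If $B\neq\emptyset$ and (2) is infeasible at threshold $\xi+\varepsilon$, return $\xi$ and the strategy of Lemma 3.1.

**Theorem 6.1.** *For every game with one view and rational payoffs, and every rational $\varepsilon>0$, Algorithm 1 terminates. Its output satisfies $\xi\le V(\mu)\le V^*<\xi+\varepsilon$.*

One cannot simply enumerate hidden Markov strategies and evaluate them, because $V(\mu)$ cannot be approximated algorithmically for a given one (Appendix B.2). Certificates describe a subclass whose guarantees can be checked and which is still near-optimal.

## 7 TWO LOOKOUTS

Suppose that the attacker chooses one of two views $o_1,o_2$ before play, and the defender does not learn the choice. Then $V(\mu)$ is the smaller of the guarantees against $o_1$ and $o_2$. An attacker who uses both lookouts together has the single view $(o_1,o_2)$ and is covered by the results above.

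**Theorem 7.1.** *Consider games with two alternative views, a strongly connected graph, two attack plans, $\tau=1$ and payoffs in $\{0,1\}$.*

1. *No algorithm distinguishes the games with $V^*=0$ from those with $V^*=1/2$.*
2. *In some such game, $V^*=1/2$ and $V(\mu)=0$ for every finite-state strategy $\mu$.*

The proof alternates between the two views to build a tiling. Similar chains of indistinguishable plays were used for deterministic games by Berwanger and van den Bogaard [2015].

## 8 CONCLUSIONS

Against one noiseless lookout, hidden Markov strategies are near-optimal even if the attacker's memory is unlimited, and near-optimal ones can be computed. With two alternative lookouts, both statements fail.

Our proof uses compactness and gives no explicit bound on the number of hidden states, so the complexity of approximation remains open. We also do not treat sensor noise outside the defender's control, or special families of several lookouts such as those of the uniformed patroller game.

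## A PROOFS

### A.1 THE PROOF OF LEMMA 3.1

The construction is an intertwining in the sense of Rogers and Pitman [1981]. For $b\in B$, choose a flow $F_b$ from $b$ to $y_b=\sum_{b'}\pi(b,b')b'$, where $\pi$ is a stochastic matrix on $B$. The hidden states are the pairs $(b,l)$ with $b(l)>0$, and $(b,l)$ projects to $l$. Put

$$N\big((b,l),(b',l')\big)=\frac{F_b(l,l')}{b(l)}\cdot\frac{\pi(b,b')\,b'(l')}{y_b(l')},$$

interpreted as $0$ if $y_b(l')=0$ or $(l,l')\notin R$. This matrix is stochastic, and

$$\sum_l b(l)\,N\big((b,l),(b',l')\big)=\pi(b,b')\,b'(l').\tag{3}$$

Start from the distribution $\rho(b)b(l)$, where $\rho$ is any probability vector on $B$. By (3) and induction, the law of $x_t$ given the first coordinates $b_0,\dots,b_t$ is $b_t$. These coordinates determine the signals, so every posterior lies in $\operatorname{conv}B$. Concavity of $\operatorname{val}$ gives the guarantee.

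If $\rho$ is stationary for $\pi$, then (3) shows that the chain is stationary. If $\rho$ is concentrated at $b$, the initial law is $b$. For rational $B$, the flows, $\pi$ and a stationary $\rho$ are obtained by solving rational linear programs. $\square$

### A.2 THE PROOF OF LEMMA 4.1

A continuation of a continuation is a continuation, and $\nu\mapsto\nu[w]$ is continuous on the open set where $\nu(C_w)>0$. Hence $\mathcal O(\mu)$ is closed under taking continuations. By compactness and Zorn's lemma, it has a minimal nonempty closed subset $\mathcal M$ with this property. Minimality gives $\mathcal O(\nu)=\mathcal M$ for $\nu\in\mathcal M$.

Let $p$ be live. The probability that $p$ occurs at time $t$ under $\nu$ is

$$\sum_{|w|=t+1}\nu(C_w)\,\nu[w](C_p).$$

Thus the relatively open set $\{\nu\in\mathcal M:\nu(C_p)>0\}$ is nonempty. The continuations of each $\nu\in\mathcal M$ are dense in $\mathcal M$, so they meet this set. Therefore $p$ occurs with positive probability under every member of $\mathcal M$.

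The probability that $p$ occurs within $x_0\cdots x_n$ is continuous in $\nu$ and nondecreasing in $n$. By compactness, for some $n$ it is at least some $\kappa>0$ throughout $\mathcal M$. So, under any $\nu\in\mathcal M$ and given any history up to time $t$, the path $p$ occurs within $x_t\cdots x_{t+n}$ with probability at least $\kappa$.

It follows that the signal word of $p$ is avoided up to time $kn$ with probability at most $(1-\kappa)^k$. This proves recurrence. By the reverse Fatou lemma, $p$ itself occurs infinitely often with probability at least $\kappa$. Almost surely all finite subpaths are live, which proves the last claim. $\square$

### A.3 THE PROOF OF LEMMA 4.2

For a live word $u=zsz$, let $H_u$ be the bipartite graph of the pairs (entry lane, exit lane) of live paths over $u$.

The live paths over $u$ with a given entry lane are joinable: connect $p$ to $p'$ within the first copy of $z$, then follow $p'$. Symmetrically, those with a given exit lane are joinable. Subsets of joinable sets are joinable, so every vertex cover of $H_u$ has size at least $c(u)\ge c$. By Kőnig's theorem, $H_u$ has a perfect matching. Fix one, $\theta_u$, for every such $u$. We show that $H_u$ has no other edge.

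Suppose that a live path $p$ over $u$ gives an edge outside $\theta_u$. By Lemma 4.1, some infinite path $x$ with only live subpaths contains infinitely many disjoint copies of $p$. Mark the first and last $|z|$ positions of each copy. This gives disjoint intervals $I_1<I_2<\cdots$, each carrying the word $z$. Let $u_k$ be the signal word of $x$ from the start of $I_k$ to the end of $I_{k+1}$.

Renumber the lanes at $I_2,I_3,\dots$ successively so that every $\theta_{u_k}$ becomes the identity. Each $H_{u_k}$ becomes a reflexive relation $H_k$ on $\{1,\dots,c\}$. The lane numbers $\ell_k$ of $x$ satisfy $(\ell_k,\ell_{k+1})\in H_k$, and $\ell_k\ne\ell_{k+1}$ for odd $k$.

Let $H$ be the directed graph of pairs that belong to infinitely many $H_k$, and choose $k_0$ with $H_k\subseteq H$ for all $k\ge k_0$. From $k_0$ on, $(\ell_k)$ is a walk in $H$ that changes vertex infinitely often. Hence $H$ has fewer than $c$ strongly connected components.

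Let $H^*$ be the reachability relation of $H$. Every $H_k$ is reflexive and every edge of $H$ appears infinitely often. So, for large $k_1$, the composition of relations satisfies

$$H_{k_0}H_{k_0+1}\cdots H_{k_1-1}=H^*.\tag{4}$$

Let $u'$ be the signal word of $x$ from the start of $I_{k_0}$ to the end of $I_{k_1}$. Group the live paths over $u'$ by the component of $H$ that contains their entry lane. We claim that each group is joinable.

Take $q,q'$ in one group. The entry lane of $q$ reaches that of $q'$ in $H$, and the latter reaches the exit lane of $q'$. By (4), there are lanes $i_{k_0},\dots,i_{k_1}$, starting with the entry lane of $q$ and ending with the exit lane of $q'$, and live paths $q_k$ over $u_k$ from lane $i_k$ to lane $i_{k+1}$. Consecutive members of the list $q,q_{k_0},\dots,q_{k_1-1},q'$ share a lane on the corresponding interval $I_k$, so we can switch from one to the next inside that interval. The intervals are disjoint. We obtain a path over $u'$ from the start of $q$ to the end of $q'$.

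Thus $c(u')<c$, contrary to the choice of $z$. $\square$

### A.4 THE PROOF OF LEMMA 4.3

Choose $\nu\in\mathcal M$ with $\nu(C_z)>0$, and work under $\nu$ conditioned on $C_z$. Let $J$ be the lane of the first $|z|$ vertices. Let $A_t$ be the conditional law of $J$ given the signals up to time $t$, and $A_\infty$ its conditional law given all signals. By martingale convergence, $\mathrm E\|A_\infty-A_t\|\to0$. For $t\ge|z|$ we can therefore choose histories $w_t$ of length $t+1$, beginning with $z$, such that

$$e_t=\mathrm E\big(\|A_\infty-A_t\|\mid C_{w_t}\big)\to0.$$

Let $\Lambda_t$ be the law of $(J,\,x_tx_{t+1}\cdots)$ given $C_{w_t}$, and let $\Lambda$ be a subsequential limit. The second marginal of $\Lambda_t$ is $\nu[w_t]$, so the second marginal $\bar\nu$ of $\Lambda$ lies in $\mathcal M$.

For each lane $i$ and word $w$, conditioning on all signals gives

$$\big|\Lambda_t(\{i\}\times C_w)-\Lambda_t(\{i\}\times\mathcal L)\,\nu[w_t](C_w)\big|\le e_t.$$

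Hence, under $\Lambda$, the label $J$ is independent of the signal sequence. Let $\alpha_i=\Lambda(J=i)$, discard labels of weight zero, and let $\nu^i$ be the law of the path given $J=i$. Then $\bar\nu=\sum_i\alpha_i\nu^i$, and all $\nu^i$ have the same signal law.

To check coherence, let $w$ end in $z$, and let $p,p'$ be paths over $w$ with $\nu^i(C_p),\nu^i(C_{p'})>0$. For some $t\ge|z|$, both $\{i\}\times C_p$ and $\{i\}\times C_{p'}$ have positive $\Lambda_t$-probability. So $p,p'$ are suffixes of live paths with entry lane $i$ over one word, obtained by overlapping the last letter of $w_t$ with the first letter of $w$. Since $t\ge|z|$, this word has the form $zsz$. By Lemma 4.2, the length-$|z|$ suffixes of $p$ and $p'$ lie in the same lane, which is joinable. $\square$

### A.5 THE PROOF OF LEMMA 4.4

Put $\delta=\varepsilon/40$. Coherence passes to continuations. It also passes to limits, because two paths of positive probability in the limit have positive probability in all sufficiently late terms. So every member of $\mathcal O(\nu)$ is $z$-coherent. By continuity, the convergence in the definition of recurrence is uniform on $\mathcal O(\nu)$.

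**A finite cover.** For each $\zeta\in\mathcal O(\nu)$, choose a rational belief $\beta$ with

$$(1-\delta)\,b(\zeta)\le\beta\le(1+\delta)\,b(\zeta).$$

The inequality $b(\zeta')\ge(1-2\delta)\beta$ holds for all $\zeta'$ in a neighborhood of $\zeta$. By compactness, there are finitely many such pairs $(\zeta_m,\beta_m)$ such that

$$\text{every }\zeta'\in\mathcal O(\nu)\text{ satisfies }b(\zeta')\ge(1-2\delta)\beta_m\text{ for some }m.\tag{5}$$

Let $\eta$ be the least positive entry of the vectors $b(\zeta_m)$. Only now choose $D\ge1$, so that every member of $\mathcal O(\nu)$ avoids $z$ up to time $D$ with probability at most $\delta\eta$.

**A tree for each $m$.** Fix $m$, and write $\zeta=\zeta_m$ and $b=b(\zeta)$. Run $\zeta$ until the first occurrence of $z$ is completed, or until time $D$ if that comes first. Let $f$ be the law of the stopped path. Its possible signal words are the *leaves*. A leaf is *good* if it ends in $z$, and *late* otherwise.

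The paths over a leaf $w$ have total mass $\lambda_w=\zeta(C_w)$. Their *end vector*, which records the mass ending at each location, is $\lambda_wb(\zeta[w])$. By (5), we can choose $\gamma_w$ among the beliefs $\beta_{m'}$ so that $b(\zeta[w])\ge(1-2\delta)\gamma_w$. We modify $f$ in three steps.

*Step 1: late leaves.* Reduce the masses of paths over each late leaf $w$, by factors depending on their endpoints, until the end vector is $(1-2\delta)\lambda_w\gamma_w$. This removes mass $2\delta\lambda_w$.

*Step 2: the initial law.* For $l$ with $b(l)>0$, let $r(l)$ be the remaining late mass that starts at $l$, and $s(l)$ the good mass that starts at $l$. The choice of $D$ gives

$$0\le r(l)\le\delta b(l),\qquad(1-\delta)b(l)\le s(l)\le b(l).$$

Multiply the mass of each good path starting at $l$ by

$$\frac{\beta_m(l)-r(l)}{s(l)}\in\Big[1-2\delta,\ \frac{1+\delta}{1-\delta}\Big]\subseteq[1-2\delta,\,1+3\delta].$$

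The initial law is now exactly $\beta_m$.

*Step 3: good leaves.* A good leaf $w$ now has mass at most $(1+3\delta)\lambda_w$. Its end vector is at least $(1-2\delta)^2\lambda_w\gamma_w\ge(1-4\delta)\lambda_w\gamma_w$. Keep a part of its mass whose end vector is exactly $(1-4\delta)\lambda_w\gamma_w$. The remainder has mass at most $7\delta\lambda_w$.

Every $l$ with $\gamma_w(l)>0$ is the endpoint of a path over $w$ of positive $\zeta$-probability. By coherence, any path in the remainder can be redirected to end at $l$ by changing only its last $|z|-1$ vertices, and without changing its signals. Redirect a fraction $\gamma_w(l)$ of each such path to each $l$. The initial law is unchanged, and the end vector becomes a multiple of $\gamma_w$.

Call the resulting measure $g$. On the paths over any leaf $w$, it differs from $f$ by at most $(3+2\cdot7)\delta\lambda_w=17\delta\lambda_w$. Nonnegativity, the initial law $\beta_m$, and proportionality of the end vectors to the $\gamma_w$ define a rational polytope containing $g$. Rational points are dense in it. We may thus take $g$ rational, with error at most $18\delta\lambda_w$ at each leaf.

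**The certificate.** For a nonempty prefix $v$ of a leaf, let $y_v(l)$ be the $g$-mass of paths whose signals begin with $v$ and which are at $l$ at time $|v|-1$. Summing the errors over the leaves that extend $v$ gives

$$\big\|y_v-\zeta(C_v)\,b(\zeta[v])\big\|\le18\delta\,\zeta(C_v).$$

So $y_v\ne0$, and $y_v/\|y_v\|$ is within $36\delta$ of $b(\zeta[v])$. It is therefore within $\varepsilon$ of a posterior of $\nu$.

Let $B$ consist of these normalized vectors, for all $m$ and $v$. If $v$ is not a leaf, one step of $g$ gives $y_v\to\sum_ay_{va}$, the sum being over the children of $v$. This is the flow required in Definition 3.1. If $v$ is a leaf, its belief is some $\beta_{m'}$, the belief at the one-letter root of tree $m'$. Roots are not leaves, since $|z|\ge2$ and $D\ge1$. Thus $B$ is a rational certificate. The second condition of Definition 3.2 follows from (5). $\square$

### A.6 THE PROOF OF THEOREM 3.1

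Put $\delta=\varepsilon/4$. Take $\mathcal M\subseteq\mathcal O(\mu)$, the word $z$, and $\bar\nu=\sum_i\alpha_i\nu^i$ from Lemmas 4.1–4.3. Let

$$\hat L=\{(l_1,\dots,l_r):o(l_1)=\dots=o(l_r)\},$$

with coordinatewise routes and the common signal as its view. This graph may have dead ends, which do not affect the proof of Lemma 4.4.

Define a strategy $\hat\nu$ on $\hat L$ as follows. Draw an infinite signal sequence from the common law. Then draw $r$ paths independently, the $i$-th from $\nu^i$ conditioned on that sequence. The $i$-th coordinate of $\hat\nu$ has law $\nu^i$.

The strategy $\hat\nu$ is $z$-recurrent, because it has the signal law of $\bar\nu$. It is $z$-coherent, because the coordinates can be joined separately by paths over $z$, and these together form a path in $\hat L$. By Lemma 4.4, a rational certificate $\hat B$ $\delta$-approximates $\hat\nu$.

For a vector $y$ on $\hat L$ with marginals $y^1,\dots,y^r$, put $\phi_\alpha(y)=\sum_i\alpha_iy^i$. This linear map takes beliefs to beliefs, preserves the relation $\to$, and does not increase distances. The same holds for any probability vector in place of $\alpha$. Since all $\nu^i(C_w)$ are equal,

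$$\phi_\alpha\big(b(\hat\nu[w])\big)=b(\bar\nu[w]).\tag{6}$$

The right side is a limit of posteriors of $\mu$.

Choose a rational probability vector $\alpha'$ with $\alpha\ge(1-\delta)\alpha'$, so that $\|\alpha-\alpha'\|\le2\delta$. Then $B=\phi_{\alpha'}(\hat B)$ is a rational certificate. Each of its members is within $3\delta$ of a vector (6), and hence within $4\delta$ of a posterior of $\mu$.

Finally, take $w$ and $\hat\beta\in\hat B$ with $b(\hat\nu[w])\ge(1-\delta)\hat\beta$. Then $b(\bar\nu[w])\ge(1-\delta)^2\phi_{\alpha'}(\hat\beta)$. Any sufficiently close posterior of $\mu$ is at least $(1-\varepsilon)\phi_{\alpha'}(\hat\beta)$. $\square$

### A.7 THE PROOF OF THEOREM 3.3

Let $\mu$ start in $L_0$, so that $\mu\in\mathcal O(\mu)$. Let $\varepsilon\in(0,1)$ and $\delta=\varepsilon/13$. We construct a certificate whose members are within $\varepsilon$ of posteriors of $\mu$, and one of which is supported in $L_0$. The first claim then follows from Lemma 3.1.

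**Exits.** Apply Theorem 3.1, with accuracy $\delta$, to each $\nu\in\mathcal O(\mu)$. This gives a certificate, a member $\beta$ and a history $w$ with $b(\nu[w])\ge(1-\delta)\beta$. All $\nu'$ near $\nu$ satisfy $\nu'(C_w)\ge\nu(C_w)/2$ and $b(\nu'[w])\ge(1-2\delta)\beta$. Take a finite subcover, and let $B_0$ be the union of the corresponding certificates. Its members are within $2\delta$ of posteriors of $\mu$.

Call a history an *exit* if its posterior is at least $(1-2\delta)\beta$ for some $\beta\in B_0$. All members of $\mathcal O(\mu)$ reach an exit in uniformly bounded time with uniformly positive probability. By iteration, there is $D$ such that each of them reaches an exit at one of the times $1,\dots,D$ with probability at least $1/2$.

**Trees.** By compactness, choose $\zeta_1=\mu,\zeta_2,\dots,\zeta_M\in\mathcal O(\mu)$ so that every $\nu\in\mathcal O(\mu)$ satisfies $b(\nu)\ge(1-2\delta)b(\zeta_m)$ for some $m$. Form the tree of histories of each $\zeta_m$, stopped at the first exit at a positive time, or at time $D$. Let $b_v$ be the posterior at node $v$. Assign to each leaf $v$ a belief $\gamma_v$ with $b_v\ge(1-2\delta)\gamma_v$. At an exit we take it from $B_0$, and otherwise from the root beliefs $b(\zeta_m)$.

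Consider a particle whose state is a node and a location. At an internal node of tree $m$, it makes one move according to $\zeta_m$, conditioned on that history and its current location, and passes to the corresponding child. At a leaf $v$ and location $l$, it survives with probability $(1-2\delta)\gamma_v(l)/b_v(l)$ and is killed otherwise. A survivor at an exit *succeeds*. A survivor at any other leaf passes to the assigned root without changing location.

Let $q_v(l)$ be the probability of success from $(v,l)$, and put $y_v(l)=b_v(l)q_v(l)$, with $y_v(l)=0$ if $b_v(l)=0$. Start the particle at $v$ with law $b_v$. Given the nodes it has visited, its location is always distributed as the belief of the current node. It is thus killed with probability $2\delta$ at each leaf it reaches. Every leaf after the first is an exit with conditional probability at least $1/2$, so it reaches at most $3$ leaves in expectation. Hence $\|y_v\|\ge1-6\delta$. Since $y_v\le b_v$, the belief $y_v/\|y_v\|$ is within $12\delta$ of $b_v$.

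**The certificate.** At an internal node $v$, let $P_v$ be the particle's transition matrix on locations. The flow

$$F(l,l')=b_v(l)\,P_v(l,l')\,q_{v\,o(l')}(l')$$

shows that $y_v\to\sum_a\Pr(a\mid v)\,y_{va}$. At an exit leaf, $y_v$ is a multiple of a member of $B_0$. At any other leaf, it is a multiple of the vector $y$ at the assigned root. So $B_0$ and the normalized vectors $y_v$ together form the required certificate. The root of the first tree gives the belief supported in $L_0$.

**Computability.** For rational $\xi$ and each size bound, the existence of a certificate with all values at least $\xi$ and a member supported in $L_0$ is a first-order sentence over the reals. It is decidable by Tarski's theorem. It implies $V^*(L_0)\ge\xi$, and it holds for some size if $\xi<V^*(L_0)$.

For each $h$, the existence of a law on $L^h$ that starts in $L_0$ and guarantees $\xi$ at all histories of length at most $h$ is a linear feasibility problem. Infeasibility implies $V^*(L_0)\le\xi$. By compactness, it is infeasible for some $h$ if $\xi>V^*(L_0)$. Running both searches over all rational $\xi$ gives converging lower and upper bounds. $\square$

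### A.8 THE PROOFS OF THEOREMS 5.1 AND 6.1

Suppose $V(\mu)\ge\xi$. For each $t$, the law of $x_t\cdots x_{t+h-1}$ satisfies the payoff constraints in (2), by summation over the earlier signals. The average of these laws over $t<n$ satisfies the equalities in (2) up to $1/n$. A limit point is feasible, so $U_h\ge V^*$.

Conversely, let $\sigma$ be feasible. The equalities imply that subpaths of a given length $k\le h$ have the same law at every position. Summing the payoff constraints over the first $h-k$ signals shows that this law satisfies them at length $k$. Thus $U_h$ is nonincreasing, and any extension of $\sigma$ to a strategy guarantees $\xi$ at all histories of length at most $h$. Take $\xi=\inf_hU_h$ and a limit point of these extensions as $h\to\infty$. It guarantees $\xi$ at every history, so $V^*\ge\inf_hU_h$. This proves Theorem 5.1.

If Algorithm 1 returns, then $B$ is a certificate and $\xi\le V(\mu)\le V^*\le U_h<\xi+\varepsilon$. To prove termination, choose a tested threshold $\xi>V^*-\varepsilon$ such that $\xi<V^*$ or $\xi=0$. Theorem 3.1 gives a rational certificate with all values at least $\xi$. When $h$ is a multiple of its denominators, none of its members is ever deleted. For all large $h$ we also have $U_h<\xi+\varepsilon$, so the algorithm returns. $\square$

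### A.9 THE PROOF OF THEOREM 7.1

A Wang tile is a unit square with colored sides, and adjacent tiles must agree on their common side. It is undecidable whether a given finite set $W$ of tiles can tile the plane [Berger, 1966]. By compactness, it can do so if and only if it tiles squares of every size.

The locations are the tiles, the colors, and one extra location $*$. A route leads from a tile to each tile that fits directly above it. There are also routes between any two colors, including loops, and to and from $*$. The first view shows the left color of a tile, and the second shows its right color. Both show colors and $*$ as themselves. Let $G_1$ be the indicator of the tiles and $G_2$ the indicator of the colors. Since $G_1+G_2\le1$, we have $V^*\le1/2$.

Suppose that $W$ tiles the plane. Averaging the translates of a tiling and passing to a limit gives a translation-invariant random tiling. With probability $1/2$, the defender follows the tiles of one column upward. Otherwise the defender follows their left colors. The right colors of a column are the left colors of the next, so the two sequences have the same law. Under either view, the signals are independent of the initial coin. Hence $V^*=1/2$.

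Conversely, suppose $V(\mu)>0$. Then $*$ is never visited, so every path stays among tiles or among colors. Let $A$ and $K$ be the sets of finite initial paths of positive probability of these two kinds. Every history of either view must arise from paths of both kinds, since otherwise one attack plan has payoff $0$. Therefore $A$ contains columns of every height, and

$$\operatorname{left}(A)=K=\operatorname{right}(A).$$

Each column in $A$ thus has a matching right neighbor in $A$. So $W$ tiles all squares, and hence the plane. This proves the first claim.

Call $W$ *regular* if some infinite regular language $A$ of valid columns satisfies $\operatorname{left}(A)=\operatorname{right}(A)$. Regular tile sets tile the plane, by the argument just given. They are recursively enumerable, since these conditions on $A$ are decidable for a given finite automaton. The tile sets that do not tile the plane are also recursively enumerable. By Berger's theorem, some $W$ therefore tiles the plane without being regular.

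For this $W$ we have $V^*=1/2$. If a finite-state strategy had a positive guarantee, its set $A$ would be a regular language, and $W$ would be regular. This proves the second claim. $\square$

## B EXAMPLES

### B.1 HIDDEN STATES ARE NECESSARY

Suppose that a time-homogeneous Markov chain of order $k$ on the locations of Example 1.1 has a positive guarantee. After any history ending in silence, dock II forces positive probability on $s_0$, and dock III forces positive probability on $\{s_1,s_2\}$. So pings occur, and every run of silences can be prolonged.

Consider a ping followed by an odd number $m\ge k+2$ of silences. A boat now at $s_1$ or $s_2$ has left $s_0$ after at least $k$ turns there, so the chain makes that move with positive probability. A boat now at $s_0$ can therefore continue to $s_1,s_2,s_*$, producing a ping after $m+2$ silences. In the north basin, the number of silences between pings is always even. Dock I is then certainly uncovered, a contradiction.

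### B.2 EVALUATING A GIVEN STRATEGY

It is undecidable whether a rational probabilistic automaton accepts some word with probability above $2/3$, or accepts every word with probability at most $1/3$, given that one of these holds [Madani et al., 2003].

Take as locations the letters of its alphabet together with $\#$, *yes* and *no*, with all routes and full observation. At each step the patrol picks a letter or $\#$ uniformly, and simulates the automaton in its hidden state. After $\#$, it moves to *yes* or *no* according to acceptance and resets the automaton. Let $\mu$ be the stationary version of this strategy.

Use one attack plan with $\tau=2$, whose payoff is $0$ on the path $(\#,\textit{yes})$ and $1$ otherwise. Then $1-V(\mu)$ is the supremum of the acceptance probabilities. Hence no algorithm approximates $V(\mu)$ with error less than $1/6$.
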